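# On the memory of a single configuration in long-range spin-glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of its past can be read from one configuration of the Sherrington-Kirkpatrick model. We consider heat-bath dynamics from a random initial condition, with $N\to\infty$ at a fixed finite time. Temperature and field may follow any protocol of bounded variation, with the temperature bounded away from zero and infinity.

We prove that the equal-time staggered auto-correlation gives the age of the system, through a formula that is the same for all these protocols. We also prove that a reweighting of the sites, computed from the configuration and the couplings, reproduces to any accuracy the effect of any bounded field applied to a tagged spin in the past.

It follows that the large-$N$ statistics of one configuration and its couplings determine the response and correlation at all pairs of earlier times, and the protocol itself. A random fixed fraction of the spins, with the couplings among them, is enough. These statements hold in the limit; we give no rates in $N$.

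## I. Introduction

An aging spin-glass is described by two-time quantities, the auto-correlation $C(t,s)$ and the response $G(t,s)$. The relation between them at long times defines the dynamical order parameter $X_d(q)$ [2]. To measure them one ordinarily disturbs the system at time $s$ and follows it until time $t$.

Baldassarri, Cugliandolo, Kurchan and Parisi [1] found that part of this information survives in a one-time quantity. They studied the staggered auto-correlation $g(\lambda)$, the mean squared projection of the configuration on eigenvectors of the coupling matrix with eigenvalue $\lambda$ [3,4]. They expressed its Chebyshev coefficients through the operator powers of the order parameter ${\bf Q}=(C,G)$. Inserting the long-time solution of Ref. [2], they concluded that $g$ determines $X_d$. That argument rests on the hypotheses of Ref. [2], and the times themselves drop out of its result.

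Here we take $N\to\infty$ at finite time and make no ansatz. Suppose we are handed the couplings and one configuration. We are not told how long the system has evolved, nor at which temperatures and fields. What can be deduced? For the dynamics defined below, we show that:

*i.* The function $g(\lambda)$ alone gives the age.

*ii.* Any response experiment on a tagged spin, linear or not, can be carried out after the fact on the frozen configuration.

*iii.* The configuration determines $C$, $G$ and the whole history, including the update probabilities.

The couplings of the Sherrington-Kirkpatrick (SK) model are symmetric, with $J_{ii}=0$. For $i<j$ they are independent centred Gaussians of variance $1/N$. The initial spins are uniform on $\{\pm1\}^N$ and independent of $J$. Each site has an independent Poisson clock $\Pi_i$ of rate one. When it rings at time $s$, the spin takes the value $x=\pm1$ with probability
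$$
p(s,x,h)=\tfrac12\,[1+x\,\Theta(s,h)],\qquad h=h_i(s)=\sum_jJ_{ij}\sigma_j(s). \tag{1.1}
$$
A *history* consists of an age $0<t<\infty$ and a function $\Theta=\tanh\vartheta$ on $[0,t]\times\mathbb R$ with the following two properties.

**(H1)** The function $\vartheta$ is $C^3$ in $h$. Its first three $h$-derivatives and $\vartheta(s,0)$ are bounded, and $\inf\partial_h\vartheta>0$.

**(H2)** There is a finite measure $\nu$ such that, for all $r<s$ and all $h$,
$$
|\Theta(s,h)-\Theta(r,h)|+|\partial_h\Theta(s,h)-\partial_h\Theta(r,h)|\le\nu((r,s]).
$$

Histories that differ only at $s=t$ are identified. The physical case is $\vartheta=\beta(s)(h+H(s))$, with $\beta$ and $H$ right-continuous and of bounded variation, and $\inf\beta>0$. It includes quenches, annealing, and temperature or field cycles, on either side of the transition.

The closest earlier statement is the inversion $g\mapsto X_d$ of Ref. [1]. Franz, Mézard, Parisi and Peliti [5] related $X_d$ to the statics through one-time quantities, assuming stochastic stability. Chatelain and Ricci-Tersenghi [6] showed how to measure $G$ without a field, but their method needs the trajectory and the update probabilities. Janzen *et al.* [7] trained neural networks to classify the age of a structural glass from a snapshot.

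We use the single-spin process of dynamical mean-field theory [8]. Rigorous treatments include Langevin dynamics [9], large deviations for Glauber dynamics [10] and block-sequential updates [11]. A cavity derivation for Glauber dynamics is given in Ref. [12]. We claim no novelty for this process. We derive it because we need its joint law with the staggered variables. The main tool for *i*–*iii* is a triangular representation of the powers of ${\bf Q}$, which adapts the transformation operators of inverse spectral theory [13].

Section II introduces the staggered variables and their limit law. In Section III we obtain the representation of the powers of ${\bf Q}$. We use it in Section IV to find the age, and in Section V to apply fields in the past and reconstruct the history. Section VI discusses the results. The proofs concerning the mean-field limit are in the two Appendices.

Throughout, $K$ denotes constants that may depend on the history and other fixed parameters, but not on $N$.

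## II. Staggered variables

### A. The snapshot

Fix $0<\gamma\le1$. Let the set $I$ contain each site with probability $\gamma$, independently of everything else. The observer knows $\gamma$, the spins $\sigma_I(t)$ and the matrix $J_I$ of couplings within $I$.

Let $S_k$ be the Chebyshev polynomials, defined by $S_0=1$, $S_1=\lambda$ and $S_{k+1}=\lambda S_k-S_{k-1}$. They are orthonormal for the semicircle density $\rho(\lambda)$. The observer can compute the vectors
$$
W_k=\gamma^{-k/2}\,S_k(J_I/\sqrt\gamma)\,\sigma_I(t),\qquad k\ge0, \tag{2.1}
$$
which we extend by zero outside $I$. Their recursion is a linear TAP iteration [14] started from the configuration. For $\gamma=1$ we have $W_0\cdot W_k=\sum_\lambda S_k(\lambda)\,\sigma_\lambda(t)^2$, where $\sigma_\lambda=\langle\lambda|\sigma\rangle$ are the staggered spins.

### B. The single-spin process

Call $(C,G)$ *admissible* if $C$ is a Lipschitz covariance on $[0,t]^2$ with $C(s,s)=1$, and $G(s,r)$ is bounded, measurable and zero for $r>s$. We write $(Gx)(s)=\int_0^sG(s,r)x(r)\,dr$.

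Let $\xi$ be a centred Gaussian process of covariance $C$, and let $b(s)$ be a deterministic field. A spin $x(s)$ starts from a uniform value. At the rings of a clock $\Pi$ of rate one, it is updated by (1.1) in the field
$$
h(s)=\xi(s)+(Gx)(s)+b(s). \tag{2.2}
$$
The process $\xi$, the clock and $x(0)$ are independent. We write $P^b$ for the law of $x$ and $E^b$ for expectations, omitting $b$ when it is zero.

At a ring $r$, put $\varsigma(r)=\partial_h\log p(r,x(r),h(r))$. This variable is bounded and has mean zero given $\xi$ and the past. Let $\hat x(s)$ be the sum of $\varsigma(r)$ over the rings $r\le s$. The self-consistency equations are
$$
C(s,r)=E[x(s)x(r)],\qquad \int_0^rG(s,v)\,dv=E[x(s)\hat x(r)]. \tag{2.3}
$$
By Mecke's formula for Poisson processes we may, and do, use the version
$$
G(s,r)=E_r[x(s)\,\varsigma(r)],\qquad r\le s, \tag{2.4}
$$
where $E_r$ means that a ring is inserted at $r$. This is the representation of the response used in Ref. [6]. At constant temperature our $G$ is $\beta$ times that of Ref. [1].

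The rows of ${\bf Q}^k$ at the final time are $a_k(s)=G^{(k)}(t,s)$ and $b_k(s)=C^{(k)}(t,s)$. They are defined by
$$
a_1=G(t,\cdot),\quad b_1=C(t,\cdot),\qquad a_{k+1}=G^{T}a_k,\quad b_{k+1}=Gb_k+Ca_k. \tag{2.5}
$$

### C. The limit law

**Theorem 1.** *For every history, (2.3) has exactly one admissible solution, with $G(s,\cdot)$ defined up to null sets. There are centred variables $Z_k$ with the following properties. They are jointly Gaussian with $\xi$, the pair $(\xi,Z)$ is independent of the remaining randomness, and $E[Z_k\xi(s)]=b_k(s)$. If*
$$
w_0=x(t),\qquad w_k=Z_k+\int_0^ta_k(s)x(s)\,ds\quad(k\ge1), \tag{2.6}
$$
*then, in probability as $N\to\infty$,*
$$
\frac1{\gamma N}\sum_{i\in I}F\big(\sigma_i(\cdot),W_{0,i},\dots,W_{k,i}\big)\longrightarrow E\,F(x,w_0,\dots,w_k) \tag{2.7}
$$
*for every bounded measurable $F$ that is uniformly Lipschitz in $w$. Moreover,*
$$
\frac{W_0\cdot W_k}{\gamma N}\longrightarrow{\cal X}_k:=E[w_0w_k]=b_{k+1}(t). \tag{2.8}
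$$
*Finally, $P^b$ is the limit law of $\sigma_1(\cdot)$ when a bounded field $b$ acts on spin 1 alone.*

The proof is in Appendices A and B. Equation (2.8) is the equal-time case of the relation found in Ref. [1].

We call the law of $(w_0,w_1,\dots)$ the *snapshot law*. By (2.7), one large sample displays it, with no average over samples or runs. The fraction $\gamma$ enters only through the covariance of the $Z_k$ among themselves, which we shall not need.

## III. Powers of ${\bf Q}$ at finite times

Define
$$
\kappa(s)=E\,\partial_h\Theta(s,h(s)),\qquad\Gamma(s,r)=E_r[\Theta(s,h(s))\,\varsigma(r)]\quad(r\le s),
$$
and let $\bar\nu$ be the sum of $\nu$ and Lebesgue measure. In Appendix A we show that
$$
G(s,r)=e^{-(s-r)}\kappa(r)+\int_r^se^{-(s-v)}\,\Gamma(v,r)\,dv, \tag{3.1}
$$
and that, for $r\le s<s'$,
$$
K^{-1}\le\kappa\le K,\qquad\Gamma(r,r)=0,\qquad|\kappa(s')-\kappa(s)|+|\Gamma(s',r)-\Gamma(s,r)|\le K\bar\nu((s,s']). \tag{3.2}
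$$
The instantaneous response $\kappa$ defines an internal clock,
$$
\tau(s)=\int_0^s\kappa(r)\,dr,\qquad\ell=\tau(t).
$$

**Proposition 2.** *There are signed measures $\alpha_s$ on $[0,\ell]$ of uniformly bounded variation, and a bounded measurable function $B$, such that for all $k\ge0$*
$$
k!\,a_{k+1}(s)=\int_{[0,\ell]}u^k\,\alpha_s(du), \tag{3.3}
$$
$$
k!\,b_{k+1}(s)=e^{-(t+s)}\,(\ell+\tau(s))^k+\int_0^{\ell+\tau(s)}B(s,u)\,u^k\,du. \tag{3.4}
$$

The responses thus involve only $u\in[0,\ell]$. In the correlations, each past time $s$ has its own atom, and these atoms fill $[\ell,2\ell]$. All our results come from this separation.

*Proof.* We call $\int e^{zu}\mu(du)$ the transform of a measure $\mu$. We shall identify the generating functions of $a_{k+1}$ and $b_{k+1}$ as transforms, for small $z$.

*The resolvent.* For $r\le s$ put
$$
e_z(s,r)=e^{-(s-r)+z(\tau(s)-\tau(r))},
$$
and let ${\cal E}_z(s,r)$ be the kernel of $(1-zG)^{-1}e_0$. By (3.1), the function $y={\cal E}_z(\cdot,r)$ solves $y'+y=z\kappa y+z\Gamma y$ on $[r,t]$, with $y(r)=1$. Variation of constants gives
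$$
{\cal E}_z(s,r)=e_z(s,r)+\int_r^s\Lambda_z(s,v)\,{\cal E}_z(v,r)\,dv,\qquad\Lambda_z(s,v)=z\int_v^se_z(s,v')\,\Gamma(v',v)\,dv'. \tag{3.5}
$$
Let $f(v')=e^{-(s-v')}\Gamma(v',v)/\kappa(v')$. By (3.2) we have $f(v)=0$ and $|df|\le K\bar\nu$. An integration by parts removes the factor $z$:
$$
\Lambda_z(s,v)=-f(s)+\int_{(v,s]}e^{z(\tau(s)-\tau(v'))}\,df(v').
$$
Hence $\Lambda_z(s,v)$ is the transform of a measure on $[0,\tau(s)-\tau(v)]$, whose absolute value is at most $K\omega_s$. Here $\omega_s$ is $\delta_0$ plus the image of $\bar\nu|_{(0,s]}$ under $v'\mapsto\tau(s)-\tau(v')$. It has bounded mass and does not depend on $v$.

We now iterate (3.5). The first correction to $e_z$ is the transform of a measure dominated by
$$
K\,\omega_s*\int_r^s\delta_{\tau(v)-\tau(r)}\,dv.
$$
This has a bounded density, since $\kappa\ge1/K$. By induction, the $n$-th correction has density at most $K^n(s-r)^{n-1}/(n-1)!$. All these measures are supported in $[0,\tau(s)-\tau(r)]$. Summing them,
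$$
{\cal E}_z(s,r)=e_z(s,r)+\int_0^{\tau(s)-\tau(r)}U(s,r,u)\,e^{zu}\,du,\qquad|U|\le K. \tag{3.6}
$$

*The responses.* By (2.5) and (3.1),
$$
\sum_{k\ge0}z^ka_{k+1}(s)=[(1-zG)^{-1}G](t,s)={\cal E}_z(t,s)\,\kappa(s)+\int_s^t{\cal E}_z(t,v)\,\Gamma(v,s)\,dv.
$$
Together with (3.6), this proves (3.3).

*The correlations.* Equation (2.5) gives $b_{k+1}(s)=\sum_{i+j=k}[G^iC(G^T)^j](s,t)$. Therefore
$$
\sum_{k\ge0}z^kb_{k+1}(s)=E[y_z(s)\,y_z(t)],\qquad y_z=(1-zG)^{-1}x.
$$
Introduce the random signed measure $\zeta=x(0)\delta_0+dx+x\,ds$ on $[0,t]$. Then $x=e_0\zeta$, so that $y_z={\cal E}_z\zeta$ and
$$
\sum_{k\ge0}z^kb_{k+1}(s)=\iint_{r\le s}{\cal E}_z(s,r)\,{\cal E}_z(t,r')\,E[\zeta(dr)\zeta(dr')]. \tag{3.7}
$$
We have $|\zeta|\le\delta_0+2\Pi+ds$ and $x(0)^2=1$. Thus $E[\zeta\otimes\zeta]=\delta_{(0,0)}+{\cal D}$, where ${\cal D}$ has bounded densities on the square, on its diagonal and on the two axes.

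Insert (3.6) in (3.7). Every term is the transform of a measure on $[0,\ell+\tau(s)]$, and every term containing $U$ has a bounded density. The remaining product $e_z(s,r)e_z(t,r')$ is the transform of an atom at $\ell+\tau(s)-\tau(r)-\tau(r')$. Its integral against ${\cal D}$ also has a bounded density, because $\kappa\ge1/K$. Its value at $r=r'=0$ is $e^{-(t+s)}e^{z(\ell+\tau(s))}$. This proves (3.4). ∎

## IV. The age from the staggered auto-correlation

**Theorem 3.** *For every history,*
$$
t=\frac12\,\lim_{k\to\infty}\,\log\left[\binom{2k}{k}\frac{{\cal X}_{2k}}{{\cal X}_k^{\,2}}\right],\qquad 2\ell=\lim_{k\to\infty}\,(k!\,{\cal X}_k)^{1/k}. \tag{4.1}
$$
*The measure $N^{-1}\sum_\lambda\sigma_\lambda(t)^2\,\delta_\lambda$ converges weakly, in probability, to $\rho(\lambda)g(\lambda)\,d\lambda$. The function $g=\sum_k{\cal X}_kS_k$ is entire, and*
$$
\log g(\lambda)=2\ell\lambda-2t+O(1/\lambda),\qquad\lambda\to+\infty. \tag{4.2}
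$$

*Proof.* Put $s=t$ in (3.4). Since $B$ is bounded,
$$
k!\,{\cal X}_k=(2\ell)^k\,\big[e^{-2t}+O(1/k)\big].
$$
This gives (4.1). It also shows that $g$ is entire, because $|S_k(\lambda)|\le(1+|\lambda|)^k$. Weak convergence follows from the convergence of moments, which is (2.8) at $\gamma=1$.

For (4.2), write $\lambda=z+1/z$ with $z>1$, so that $S_k(\lambda)=(z^{k+1}-z^{-k-1})/(z-z^{-1})$. With ${\cal X}(z)=\sum_k{\cal X}_kz^k$,
$$
g(\lambda)=\frac{z\,{\cal X}(z)-z^{-1}{\cal X}(1/z)}{z-z^{-1}}.
$$
Equation (3.4) gives ${\cal X}(z)=e^{2\ell z}[e^{-2t}+O(1/z)]$. It remains to use $z=\lambda+O(1/\lambda)$. ∎

In Ref. [1], the continuation of the long-time $g$ beyond $\lambda=2$ meets singularities that encode $X_d$. At finite time it meets none. Its logarithm approaches a straight line, whose intercept is minus twice the number of Monte Carlo sweeps, whatever the temperatures and fields have been.

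## V. Reconstruction of the history

### A. Fields applied in the past

For a finite sequence $\theta=(\theta_k)_{k\ge1}$, give site $i\in I$ the weight $e^{\theta\cdot W_i}$, where $\theta\cdot W_i=\sum_k\theta_kW_{k,i}$. The weight depends only on the snapshot. It can be chosen so that the weighted sites have the trajectories of spins that were subjected to a field, although no such field was applied.

**Theorem 4.** *Fix a history, a fraction $\gamma>0$, and a bounded measurable field $b$ on $[0,t]$. There are finite sequences $\theta^n$ such that, for every bounded measurable function $F$ of the trajectory,*
$$
\lim_{n\to\infty}\,\lim_{R\to\infty}\,\lim_{N\to\infty}\,
\frac{\sum_{i\in I}F(\sigma_i(\cdot))\,\min(e^{\theta^n\cdot W_i},R)}{\sum_{i\in I}\min(e^{\theta^n\cdot W_i},R)}=E^bF(x). \tag{5.1}
$$
*The innermost limit is in probability.*

*Proof.* By (2.7), the two inner limits give
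$$
\langle F\rangle_\theta:=\frac{E[F(x)\,e^{\theta\cdot w}]}{E[e^{\theta\cdot w}]}.
$$
Put $a_\theta=\sum\theta_ka_k$ and $b_\theta=\sum\theta_kb_k$. The Gaussian weight $e^{\theta\cdot Z}$ shifts the mean of $\xi(s)$ by $E[(\theta\cdot Z)\,\xi(s)]=b_\theta(s)$. By (2.6), therefore,
$$
\langle F\rangle_\theta=\frac{E^{b_\theta}\big[F(x)\,e^{\int a_\theta x}\big]}{E^{b_\theta}\big[e^{\int a_\theta x}\big]}. \tag{5.2}
$$
We must make $a_\theta$ small and $b_\theta$ close to $b$. Identify $\theta$ with the polynomial $\phi(u)=\sum_k\theta_ku^{k-1}/(k-1)!$. Proposition 2 becomes
$$
a_\theta(s)=\int_{[0,\ell]}\phi\,d\alpha_s,\qquad b_\theta(s)=e^{-(t+s)}\phi(\ell+\tau(s))+\int_0^{\ell+\tau(s)}B(s,u)\phi(u)\,du. \tag{5.3}
$$
Define the bounded function $\psi$ on $[\ell,2\ell]$ by
$$
b(s)=e^{-(t+s)}\,\psi(\ell+\tau(s)). \tag{5.4}
$$
We cancel the integral term of $b_\theta$, without knowing $B$, by adding narrow spikes of the opposite sign. For $0<\epsilon<1$ let
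$$
\psi_{\epsilon,n}(u)=\psi(u)\,\big[1-\epsilon^{-1}\,{\bf 1}\{nu\bmod1<\epsilon\}\big].
$$
Choose a polynomial $\phi=\phi_{\epsilon,n}$ with
$$
\sup_{[0,\ell]}|\phi|\le1/n,\qquad\int_\ell^{2\ell}|\phi-\psi_{\epsilon,n}|\le1/n.
$$
To find it, approximate $\psi_{\epsilon,n}$ in $L^1$ by a continuous function vanishing on $[0,\ell]$, and apply Weierstrass' theorem.

Then $|a_\theta|\le K/n$. The bracket in $\psi_{\epsilon,n}$ has period $1/n$ and mean zero. At fixed $\epsilon$, the last integral in (5.3) therefore tends to zero as $n\to\infty$, for each $s$ and boundedly. The spikes occupy a set of times of measure at most $K\epsilon$. Outside this set, $b_\theta-b\to0$ in $L^1$.

Couple two single-spin processes with the same $\xi$, clock, initial value and random numbers. Until they first disagree, their fields differ only by the applied fields. Hence
$$
\|P^{b}-P^{b_\theta}\|_{TV}\le\int_0^t\min(1,K|b-b_\theta|)\,ds.
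$$
With (5.2) this gives
$$
\limsup_{n\to\infty}\,\sup_{|F|\le1}\,\big|\langle F\rangle_\theta-E^bF\big|\le K\epsilon. \tag{5.5}
$$
A diagonal sequence proves the theorem. ∎

The polynomials $\phi_{\epsilon,n}$ were built from $\ell$ and $\psi$ alone. An observer who does not know the history can therefore use them.

### B. Response, correlation and protocol

**Theorem 5.** *For each fixed $\gamma>0$, the snapshot law determines the history $(t,\Theta)$, among all histories satisfying (H1) and (H2). It also determines $C$ and $G$ on $[0,t]^2$. In the physical case it determines $\beta(s)$ and $H(s)$ for every $s<t$.*

*Proof.* We recover the unknowns in turn. Equations (2.8) and (4.1) give $t$ and $\ell$.

Take $F=x(t)=w_0$ in (5.5). The quantity $\langle w_0\rangle_\theta$ depends only on the snapshot law. For each bounded $\psi$ we thus know
$$
M(b):=E^bx(t)=\int_0^te^{-(t-v)}\,E^b\Theta(v,h(v))\,dv, \tag{5.6}
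$$
where $b$ is given by (5.4). The second expression follows by integrating $\partial_vE^bx=E^b\Theta-E^bx$.

*The clock.* Fix $u\in(0,\ell)$. Take $\psi=-R$ on $[\ell,\ell+u)$ and $\psi=R$ on $[\ell+u,2\ell]$. By (H1), $\Theta(v,\pm\infty)=\pm1$. As $R\to\infty$, (5.6) therefore tends to
$$
1+e^{-t}-2\,e^{-(t-s)},\qquad s=\tau^{-1}(u).
$$
This determines $\tau$. We now know $M(b)$ for every bounded $b$. By taking limits we also know it when $b=\pm\infty$ on some intervals, where each ring sets the spin to $\pm1$.

*The response.* Fix $0\le r\le s<t$ and $y\in\mathbb R$. Apply the field
$$
b=-\infty\ \text{on }[0,r),\qquad+\infty\ \text{on }[r,s),\qquad y\ \text{on }[s,s+\delta),\qquad+\infty\ \text{afterwards}.
$$
In (5.6) the contributions of the infinite fields are explicit, so the integral over $[s,s+\delta)$ is known. Divide it by $\delta$ and let $\delta\to0$. The function $\Theta$ is right-continuous in time, $\xi$ is continuous, and $Gx$ is Lipschitz uniformly in $x$ by (3.1). We obtain the function
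$$
m_{s,r}(y)=E\,\Theta\big(s,\ \xi(s)+V_{s,r}+y\big),\qquad V_{s,r}=(Gx)(s). \tag{5.7}
$$
Here $x$ is the forced trajectory. It depends only on the clock and on $x(0)$, so $V_{s,r}$ is independent of the standard Gaussian $\xi(s)$.

Since $\Theta(s,\cdot)$ increases from $-1$ to $1$,
$$
\int[\Theta(s,y+c)-\Theta(s,y+c')]\,dy=2(c-c').
$$
At a time $v\in(r,s)$, the forced trajectories with switching times $r$ and $s$ differ by $2$ if the clock has rung since $r$. Otherwise they agree. Consequently
$$
\Omega(s,r):=\frac14\int\big[m_{s,r}(y)-m_{s,s}(y)\big]\,dy=\int_r^sG(s,v)\,(1-e^{r-v})\,dv.
$$
Differentiating twice, we find for almost every $r$
$$
G(s,r)=(\partial_r^2-\partial_r)\,\Omega(s,r). \tag{5.8}
$$
The case $s=t$ follows by continuity in $s$.

*The protocol.* Knowing $G$, we know the law of the bounded variable $V_{s,s}$. The characteristic function of $\xi(s)+V_{s,s}$ is entire and not identically zero, so its real zeros are isolated. By (5.7), $\partial_ym_{s,s}$ is the convolution of the integrable function $\partial_h\Theta(s,\cdot)$ with the law of $-\xi(s)-V_{s,s}$. The Fourier transform of $\partial_h\Theta(s,\cdot)$ is thus known outside a discrete set, and by continuity everywhere.

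Since $\Theta(s,-\infty)=-1$, this determines $\Theta(s,\cdot)$. Finally, $C$ is determined by the uniqueness in Theorem 1. ∎

## VI. Discussion

In the long-time theory of Ref. [1], a one-time quantity retains the relation between response and correlation but loses the times. At finite time the snapshot law retains both. The plot of integrated response against correlation, whose long-time slope defines $X_d$, is at every finite age a property of one configuration and its couplings. No ultrametricity or separation of time scales is needed for this.

Two different histories never lead to the same state. By Theorems 1 and 5, some average of the form (2.7), involving only finitely many $W_k$, tells them apart with probability tending to one. In particular, aging at one temperature is never exactly equivalent to aging for a different time at another. The memory is also delocalised, since any fixed fraction of the sample contains all of it.

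Some hypotheses of our kind are necessary. An initial stay at infinite temperature leaves no trace, and a system started in equilibrium and kept there has no readable age. Our proofs do not cover zero temperature, Metropolis updates or Langevin dynamics. The function $g$ alone cannot give the whole history, since it is unchanged by $H\to-H$. We do not know whether it determines $\beta(\cdot)$ in zero field.

The order of limits is essential. We send $N\to\infty$ before the degree of the polynomials, and the atoms in (3.4) have the small weights $e^{-(t+s)}$. We have proved no stability estimate, and we expect the sizes required to grow rapidly with the age.

## Appendix A

In this Appendix we prove that (2.3) has at most one admissible solution, and that a solution satisfies (3.1) and (3.2).

*A comparison bound.* Condition on the rings. List them, possibly with one further time, as $s_1,\dots,s_n$. Let $F(x,h(s_1),\dots,h(s_n))$ be bounded, together with its first two derivatives in the fields.

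Its conditional mean is a sum, over at most $2^{n+1}$ paths $x$, of Gaussian integrals of $\frac12F\prod_{\rm rings}p$. The Gaussian has covariance $\Sigma_{jl}=C(s_j,s_l)$ and mean $d_j(x)=(Gx)(s_j)$. Each first or second partial derivative of the integrand is bounded by $K$. Interpolating linearly between two choices of $(\Sigma,d)$, we see that the mean changes by at most
$$
K\,2^n\Big(\sum_{j,l}|\Delta\Sigma_{jl}|+\sum_j\max_x|\Delta d_j(x)|\Big). \tag{A.1}
$$

*Uniqueness.* For two solutions let
$$
D(s)=\sup_{r,r'\le s}|\Delta C(r,r')|+\sup_{r\le s}\|\Delta G(r,\cdot)\|_{L^1}.
$$
The bound (A.1) is at most $K4^n\sum_jD(s_j)$. Averaging over the rings in $[0,s]$ gives $|\Delta C(r,r')|\le K\int_0^sD$ for $r,r'\le s$. With an inserted ring, (2.4) gives
$$
|\Delta G(s,r)|\le K\Big(D(r)+\int_0^sD\Big).
$$
Integrating over $r$, we conclude that $D(s)\le K\int_0^sD$. Gronwall's lemma gives $D=0$.

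*Regularity.* Since $\sum_xx\,\partial_hp=\partial_h\Theta$, we have $G(r,r)=\kappa(r)$. After time $r$ the drift of $x$ is $\Theta-x$, so (2.4) gives $\partial_sG=\Gamma-G$. This is (3.1). It implies that $(Gx)(s)$ is Lipschitz in $s$, uniformly in $x$.

The field $h(r)$ does not depend on the value drawn at $r$. As $\varsigma(r)$ has conditional mean zero, $\Gamma(r,r)=0$. The bounds on $\kappa$ follow from (H1), because $h(s)$ is a standard Gaussian plus a bounded term.

For the last bound in (3.2), condition on all rings in $[0,t]$. Apply (A.1) to $F=\Theta(s,h)\,\varsigma(r)$ and to $F=\partial_h\Theta(s,h)$, where $h$ is the field at the further time. Move that time from $s$ to $s'$. Since $C$ and $Gx$ are Lipschitz, the change is at most $K(s'-s)$ after averaging over the rings. Replacing $\Theta(s,\cdot)$ by $\Theta(s',\cdot)$ then costs at most $K\nu((s,s'])$, by (H2).

## Appendix B

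In this Appendix we complete the proof of Theorem 1 by a cavity argument. From random matrix theory we use only the semicircle law and the boundedness in $N$ of each moment of $\|J\|$.

*1. Order parameters.* Define $\hat\sigma_i$ from $(\Pi_i,\sigma_i,h_i)$ as $\hat x$ was defined from $(\Pi,x,h)$. Let ${\cal O}_N$ be the collection
$$
C_N(s,r)=\frac{\sigma(s)\cdot\sigma(r)}N,\qquad\chi_N(s,r)=\frac{\sigma(s)\cdot\hat\sigma(r)}N,
$$
$$
b_{k,N}(s)=\frac{W_{k-1}\cdot\sigma(s)}{\gamma N},\qquad A_{k,N}(r)=\frac{W_{k-1}\cdot\hat\sigma(r)}{\gamma N}\qquad(k\ge1),
$$
together with the left side $\bar F_N$ of (2.7) for one fixed $F$. The products $W_k\cdot W_l/N$ are fixed linear combinations of the $b_{j,N}(t)$.

On a time interval, the oscillations of $\sigma_i$ and $\hat\sigma_i$ are at most $K$ times the number of rings of $i$ there. The law of large numbers for the clocks and the Cauchy-Schwarz inequality then show that ${\cal O}_N$ is tight for uniform convergence, with continuous limits. The same count shows that, in any limit, $C$ is Lipschitz and $\chi(s,\cdot)$ has a bounded derivative $G(s,\cdot)$.

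For $r>s$, the difference $\chi_N(s,r)-\chi_N(s,s)$ is a martingale in $r$, of variance $O(1/N)$. Hence $G(s,r)=0$ for $r>s$. Any limit $(C,G)$ is therefore admissible, although so far it may be random.

*2. Removing one spin.* Let $\eta=(J_{1j})_{j\ge2}$, let $x=\sigma_1$, and let $n_j$ be the total number of rings of $j$. Primes denote quantities computed without site 1.

Define a reference law $\mathbb P^*$ as follows. The couplings, the clocks and $I$ have their usual laws. Sites $2,\dots,N$ evolve ignoring site 1, and $x$ is drawn uniformly at time zero and at each of its rings. Under $\mathbb P^*$, the vector $\eta$ is independent of all the other variables. Step 1 applies to ${\cal O}_N'$, and we fix a subsequence along which it converges in law to some ${\cal O}$.

The true law $\mathbb P$ has density $L_1L_2$ with respect to $\mathbb P^*$, where
$$
L_1=\prod_{s\in\Pi_1}2p\big(s,x(s),\eta\cdot\sigma'(s)\big),\qquad L_2=\prod_{j\ge2}\prod_{r\in\Pi_j}\frac{p(r,\sigma_j(r),h_j'(r)+\eta_jx(r))}{p(r,\sigma_j(r),h'_j(r))}.
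$$
Put $Y=\int x\,d\hat\sigma'$ and $T_j=-\sum_{r\in\Pi_j}\partial_h^2\log p(r,\sigma_j(r),h_j'(r))$. By (H1),
$$
\log L_2=\eta\cdot Y-\tfrac12\sum_j\eta_j^2T_j+O\Big(\sum_jn_j|\eta_j|^3\Big).
$$
Under $\mathbb P^*$ the remainder tends to zero in probability, and so does $\sum_j(\eta_j^2-1/N)T_j$.

Since $\sum_x\partial_hp=\sum_x\partial_h^2p=0$, the quantity $|Y|^2-\sum_jT_j$ is the final value of a centred martingale. Its increment at a ring of $j$ is at most $Kn_j$, so its variance is $O(N)$. Thus
$$
L_2/\tilde L_2\to1\ \text{in probability},\qquad\tilde L_2=\exp\big(\eta\cdot Y-|Y|^2/2N\big).
$$

Both $L_2$ and $\tilde L_2$ have mean one given $(x,\Pi_1)$. Moreover $\mathbb E^*[\tilde L_2\log\tilde L_2]=\mathbb E^*|Y|^2/2N\le K$, so $\tilde L_2$ is uniformly integrable. It follows that
$$
\mathbb E^*|L_2-\tilde L_2|=2\,\mathbb E^*(\tilde L_2-L_2)_+\to0.
$$
As $L_1\le2^{n_1}$, truncating $n_1$ gives $\mathbb E^*[L_1|L_2-\tilde L_2|]\to0$. We may therefore replace $L_2$ by $\tilde L_2$. The same truncation shows that events of vanishing $\mathbb P^*$-probability have vanishing $\mathbb P$-probability.

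*3. The staggered variables at site 1.* Suppose $1\in I$. Let $\tilde J=J_I/\sqrt\gamma$, with first column $(0,\tilde\eta)$ and minor $\tilde J'$. The first column of $S_k(\tilde J)$ has the form $(c_k,\,q_k(\tilde J')\tilde\eta)$, where $q_k$ is a polynomial. We have $c_0=1$, $c_1=0$, $q_0=0$, $q_1=1$, and
$$
c_{k+1}=\tilde\eta\cdot q_k(\tilde J')\tilde\eta-c_{k-1},\qquad q_{k+1}(\lambda)=c_k+\lambda q_k(\lambda)-q_{k-1}(\lambda).
$$
By the semicircle law, $\tilde\eta\cdot S_j(\tilde J')\tilde\eta\to\delta_{j0}$. By induction, for $k\ge1$, $c_k\to0$ and the coefficients of $q_k$ tend to those of $S_{k-1}$.

Under $\mathbb P^*$ each $\tilde\eta\cdot(\tilde J')^j\sigma'_I(t)$ is tight, being conditionally Gaussian with tight variance. Hence
$$
W_{k,1}=\gamma^{-1}\,\eta\cdot W'_{k-1}+o(1). \tag{B.1}
$$
Next, pad $\tilde J'$ with zeros and expand
$$
\tilde J^k-(\tilde J')^k=\sum_{i+j=k-1}\tilde J^i(\tilde J-\tilde J')(\tilde J')^j.
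$$
The same tightness shows that $|W_k-W_k'|$ is tight. If $1\notin I$, then $W_k=W'_k$. Also $|\hat\sigma_j-\hat\sigma_j'|\le Kn_j|\eta_j|$. Therefore ${\cal O}_N-{\cal O}'_N\to0$ in probability. By Step 2, this and (B.1) also hold under $\mathbb P$.

The weight $\tilde L_2$ turns $\eta$ into $\eta^0+Y/N$, where $\eta^0$ is an independent vector with the original Gaussian law. It leaves the law of the other variables unchanged. Then
$$
h_1(s)=\eta^0\cdot\sigma'(s)+\int x(r)\,\chi_N'(s,dr),\qquad W_{k,1}=\gamma^{-1}\eta^0\cdot W'_{k-1}+\int x\,dA'_{k,N}+o(1).
$$
Given $(x,\Pi_1)$, the integrals are finite sums of increments, and so are continuous functions of ${\cal O}_N'$. The terms in $\eta^0$ are conditionally Gaussian, with covariances read from ${\cal O}'_N$. Finally, $L_1$ converts the uniform law of $x$ into the product of the probabilities (1.1).

We use dominated convergence over $(x,\Pi_1)$. Under $\mathbb P$, the collection ${\cal O}_N$ and the variables of site 1 converge jointly, for test functions that need only be measurable in $(x,\Pi_1)$. Given ${\cal O}$, the limit is the process (2.2) with $b=0$, and
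$$
w_k=Z_k+\int x\,dA_k,\qquad E[Z_k\xi(s)]=b_k(s).
$$
The event $1\in I$ is independent of this process. If a field $b$ acts on spin 1 alone, only $L_1$ changes, and the limit law of its trajectory given ${\cal O}$ is $P^b$.

*4. Closing the equations.* Each entry of ${\cal O}_N$ is an average over sites. For bounded continuous $\Phi$, exchangeability gives
$$
\mathbb E[\Phi({\cal O}_N)\,C_N(s,r)]=\mathbb E[\Phi({\cal O}_N)\,\sigma_1(s)\sigma_1(r)],
$$
and likewise for the other entries. We may pass to the limit, because $\mathbb E\,W_{k,1}^2=\mathbb E|W_k|^2/N\le K$ and $|\hat\sigma_1|\le Kn_1$ ensure uniform integrability. Both sides of each limiting identity are continuous in the times. Almost surely, therefore, ${\cal O}$ satisfies (2.3) and
$$
b_{k+1}(s)=E[w_kx(s)],\qquad A_{k+1}(r)=E[w_k\hat x(r)],\qquad\bar F=EF. \tag{B.2}
$$

In particular (2.3) has a solution, and by Appendix A the pair $(C,G)$ is not random. For $k=0$, (B.2) gives $b_1=C(t,\cdot)$ and $dA_1=G(t,r)\,dr$. For $k\ge1$, Gaussian integration by parts at fixed rings gives
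$$
E[Z_kx(s)]=E\Big[x(s)\sum_{r\in\Pi}b_k(r)\,\varsigma(r)\Big]=(Gb_k)(s).
$$
Also $E[Z_k\hat x(r)]=0$, because $\hat x$ is a martingale given $(\xi,Z)$. By induction, (B.2) now says that $dA_k=a_k(r)\,dr$ and that $(a_k,b_k)$ obey (2.5).

All of ${\cal O}$ is thus deterministic and independent of the subsequence. Hence ${\cal O}_N$ converges in probability, which proves Theorem 1. ∎
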